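# The uniform convergence rate of the PCA–Hebbian cascade

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hebbian layer trained on top of a layer that learns the principal components of the input solves the least mean square (LMS) problem. On a fixed problem its convergence rate can match the rate $1/\sqrt t$ of the LMS algorithm. We ask what rate this cascade can guarantee over all bounded, well-conditioned problems, without an assumption on the spacing of the eigenvalues. The answer is $(t\log t)^{-1/3}$, in every dimension $n\ge2$. The lower bound covers all forward algorithms with orthogonal weights and all Robbins–Monro learning rates. It is attained by a forward algorithm that turns its axes as slowly as the data allow. Learning rates of order $1/t$ give no polynomial guarantee at all. We also show that the Oja–Karhunen rule with learning rate $t^{-2/3}$ guarantees $t^{-1/3}$, whereas the exact principal components of the sample cannot guarantee even $t^{-1/4}$.

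## 1 Introduction

In hybrid learning an unsupervised layer prepares the input of a supervised one. Michaels (1996) observed that if the first layer performs principal component analysis (PCA), then correlation learning in the second layer yields the LMS solution. Szepesvári (1996) studied simultaneous training of the two layers. Under a Lipschitz condition he showed that a Hebbian layer inherits the convergence rate of the algorithm that feeds it, called the forward algorithm. He concluded that, for inputs with distinct eigenvalues, a PCA rule with rate $1/\sqrt t$ makes the network as fast as the LMS algorithm. He also remarked that the actual speed of both methods depends on the eigenstructure of the input.

This dependence is of a different kind for the two methods. The LMS algorithm needs only a lower bound on the eigenvalues, whereas principal axes are hard to learn when two eigenvalues are close. However, when eigenvalues are close, wrong axes decorrelate the input almost as well as the right ones. One might therefore expect the output of the cascade to be insensitive to the spacing. *Does the cascade match the LMS algorithm uniformly over well-conditioned problems, and if not, what is its best uniform rate?*

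We obtain the following picture for the worst-case root mean square error.

| Forward algorithm | Hebbian learning rate | Worst-case error |
|---|---|---|
| any | $\mathcal O(1/t)$ | not $\mathcal O((\log t)^{-1-x})$ for any $x>0$ |
| exact PCA of the sample | any | not $\mathcal O(t^{-1/4})$ |
| Oja–Karhunen rule | $t^{-2/3}$ | $\mathcal O(t^{-1/3})$ |
| best possible | best possible | order $(t\log t)^{-1/3}$ |

Here is an informal explanation of the last line. To keep its noise below $\varepsilon$, a Hebbian layer needs a learning rate of at most about $\varepsilon^2$. To keep its lag below $\varepsilon$ as well, it needs the axes to turn by at most about $\varepsilon^3$ per step. An eigenvalue gap $\delta$ cannot be detected before time $\delta^{-2}$, and it cannot be ignored once $\varepsilon_t<\delta$. Between these two times the axes must turn through an angle of order one. The condition $\sum\varepsilon_t^3\gtrsim1$ over this period leads to $\varepsilon_t^3\approx1/(t\log t)$.

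Coupled stochastic approximations have been analysed in much greater generality. Benaim (1996) treats convergence, and Mokkadem and Pelletier (2006) and Shen and Chen (2022) give rates. These rates require stability constants which, for PCA, degenerate with the gap. Gap-free guarantees for Oja's algorithm are due to Allen-Zhu and Li (2017), Liang (2021) and Gu et al. (2026), among others. They concern the first layer alone and do not address the cost of its motion to a second layer.

The balance between noise and lag is classical for drifting environments (Widrow et al., 1976). It gives cube-root rates for PCA with a drifting covariance (Bienstock et al., 2022), and Hebbian readouts of drifting codes are studied by Rule and O'Leary (2022). Our data are stationary, so the main task is to prove that a drift is forced. The closest observation is that of Huang et al. (2018). They found experimentally that PCA whitening of mini-batches harms training because the axes swap, while symmetric whitening does not. We are not aware of an earlier uniform rate for the cascade, or of a lower bound that covers all ways of choosing the axes.

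Section 2 states the main theorems. Section 3 gives the optimal algorithm and compares it with two familiar ones. The proofs are in the Appendix.

## 2 Results

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|_2=(E|X|^2)^{1/2}$. Fix $n\ge2$ and $0<\mu\le1/(2n)$. A *problem* $p=(P,f)$ consists of the law $P$ of a zero-mean input $\xi\in\mathbf R^n$ and a target function $f$, such that

$$|\xi|\le1,\qquad |f(\xi)|\le1,\qquad R=E[\xi\xi^T]\succeq\mu I .$$

Output neurons are trained separately, so we take $f$ to be scalar. The LMS solution is $W^*=E[f(\xi)\xi^T]R^{-1}$.

Let $\xi_1,\xi_2,\dots$ be independent with law $P$. A *forward algorithm* is any rule that computes an orthogonal matrix $U_t$ from $\xi_1,\dots,\xi_{t-1}$ and an independent random seed. Expectation conditional on these variables is denoted by $E_t$. We do not require $U_t$ to converge or to approximate the principal axes. The other weights follow Algorithm 1 of Szepesvári (1996), starting from $D_1=I$ and $Q_1=0$:

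$$
\begin{aligned}
\eta_t&=U_t^T\xi_t, & D_{t+1}&=(1-\alpha_t)D_t+\alpha_t\,\mathrm{diag}(\eta_t\eta_t^T),\\
z_t&=D_{t+1}^{-1}\eta_t, & Q_{t+1}&=(1-\beta_t)Q_t+\beta_tf(\xi_t)z_t^T .
\end{aligned}\tag{1}
$$

The learning rates $\alpha_t,\beta_t\in[0,1)$ are deterministic. Each sequence has an infinite sum and a finite sum of squares. A *cascade* is a forward algorithm together with such learning rates. Its error and its worst-case error are

$$e_t(p)=\|Q_tU_t^T-W^*\|_2,\qquad \varepsilon_t=\sup_p e_t(p).$$

All our worst-case lower bounds come from one inequality.

**THEOREM 2.1** *There is a constant $c>0$, depending only on $n$, with the following property. Given a cascade, let $b(a)$ be the least $b$ with $\sum_{t=a}^{b-1}\beta_t\ge\sqrt a$. For every sufficiently large $a$ there is a problem $p$, with distinct eigenvalues and a linear target, such that*

$$\sum_{t=a}^{b(a)-1}\beta_t\,e_t(p)\ge c. \tag{2}$$

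*In particular, $\sum_t\beta_t\varepsilon_t=\infty$.*

The condition numbers of these problems tend to one as $a\to\infty$.

**THEOREM 2.2** *There are constants $c,C>0$, depending only on $n$ and $\mu$, such that the following hold.*

1. *Every cascade satisfies*
$$\limsup_{t\to\infty}\,(t\log t)^{1/3}\varepsilon_t\ge c.$$
*If $\beta_t$ is nonincreasing, this remains true with $\varepsilon_t$ replaced by the time average $\sup_p\big(t^{-1}\sum_{s\le t}e_s(p)^2\big)^{1/2}$.*
2. *There is a cascade with $\varepsilon_t\le C(t\log t)^{-1/3}$ for all $t\ge2$.*

For comparison, the LMS algorithm with learning rate $1/(1+\mu t)$ has error $\mathcal O(t^{-1/2})$ uniformly over the same class, by the usual analysis of strongly convex stochastic gradient descent (Nemirovski et al., 2009).

Faster convergence on even one fixed problem has a price in the worst case.

**THEOREM 2.3** *Let $p_0$ be any problem with $f\equiv1$ whose input law is invariant under $\xi\mapsto-\xi$.*

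1. *If $e_t(p_0)=\mathcal O(t^{-1/2})$, or if $\beta_t=\mathcal O(1/t)$, then $\varepsilon_t$ is not $\mathcal O((\log t)^{-1-x})$ for any $x>0$.*
2. *Let $1/3<q<1/2$. If $e_t(p_0)=\mathcal O(t^{-q})$, then $\limsup_t t^{1-2q}(\log t)\,\varepsilon_t>0$.*
3. *For each such $q$ there is a cascade with $\varepsilon_t=\mathcal O(t^{2q-1}/\log t)$ and with $e_t(p)=\mathcal O(t^{-q})$ for every problem with distinct eigenvalues.*

This does not contradict the rate $1/\sqrt t$ of Szepesvári (1996), whose constant depends on the problem. The effect resembles the poor uniform behaviour of Hodges' estimator (Leeb and Pötscher, 2008).

We note the scope of the lower bounds. They concern a network that must be accurate while it learns, using deterministic learning rates. If the test time is known in advance, one can simply freeze the first layer halfway. They also require orthogonal weights at every step, so rules that become orthogonal only in the limit are not covered.

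Some restriction of the last kind is necessary. Let $K_t$ be the inverse square root of the sample correlation matrix, after raising its eigenvalues to at least $\mu$. This is a Lipschitz function of that matrix, so $\|K_t-R^{-1/2}\|_2=\mathcal O(t^{-1/2})$ uniformly. If $Q_t$ is the running average of $f(\xi_s)(K_s\xi_s)^T$, then $Q_tK_t$ has uniform error $\mathcal O(t^{-1/2})$. The loss in Theorem 2.2 thus comes from having to choose axes.

## 3 Application: LMS minimisation with slowly turning axes

### 3.1 Preliminaries

Let $\Lambda$ be the diagonal matrix of the eigenvalues of $R$, in nonincreasing order. For the upper bounds we use

$$\alpha_t=\beta_t=(t+2)^{-\gamma}(\log(t+2))^{-\gamma'},\qquad 2/3\le\gamma<1,\quad\gamma'\ge0. \tag{3}$$

The next proposition asks the forward algorithm to decorrelate the input and to move slowly. It does not ask it to converge.

**PROPOSITION 3.1** *Assume (3), and let $\rho_t\ge\sqrt{\beta_t}$ satisfy $\rho_{t+1}/\rho_t=1+\mathcal O(1/t)$. Suppose that on the problem $p$, for all $t$,*

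$$\|U_t^TRU_t-\Lambda\|_2\le K\rho_t,\quad \|E_t[U_{t+1}-U_t]\|_2\le K\beta_t\rho_t,\quad \|U_{t+1}-U_t\|_2\le K\beta_t. \tag{4}$$

*Then $e_t(p)\le C\rho_t$, where $C$ depends on $p$ only through $K$.*

### 3.2 A forward algorithm based on delayed rotation

At time $t$ the matrix $R$ is known to within $t^{-1/2}$, which is better than (4) requires. We can therefore use axes computed long ago and spread each rotation over a period of the form $[t,t^r]$.

Choose $r>1$ with $\gamma r^2<1$. Put $t_0=2$, $t_{k+1}=\lceil t_k^r\rceil$, $V_0=I$, and $U_t=I$ for $t\le t_1$.

**Algorithm 1: PCA with delayed rotation.** For $k=1,2,\dots$:

1. At time $t_k$, form $R_k=(t_k-1)^{-1}\sum_{s<t_k}\xi_s\xi_s^T$.
2. Let the columns of $V_k$ be orthonormal eigenvectors of $R_k$, in nonincreasing order of eigenvalue. Choose their signs to maximise $\det(I+V_{k-1}^TV_k)$.
3. Let $L_k$ be the principal logarithm of $V_{k-1}^TV_k$.
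4. For $t_k\le t\le t_{k+1}$, use
$$U_t=V_{k-1}\exp(s_tL_k),\qquad s_t=\frac{\log\log t-\log\log t_k}{\log\log t_{k+1}-\log\log t_k}.$$

The rules (1) run throughout and are never restarted. Lemma A.4 shows that Step 3 is well defined.

### 3.3 Convergence properties

**THEOREM 3.2** *Algorithm 1 with the learning rates (3) gives*

$$\varepsilon_t=\mathcal O\Big(\sqrt{\beta_t}+\frac1{\beta_t\,t\log t}\Big).$$

*On each problem with distinct eigenvalues, $U_t$ converges almost surely to a matrix of principal axes, and $e_t(p)=\mathcal O(\sqrt{\beta_t})$.*

The choice $\gamma=\gamma'=2/3$ proves Part 2 of Theorem 2.2. The choice $\gamma=2q$, $\gamma'=0$ proves Part 3 of Theorem 2.3.

A classical neural rule comes within a factor $(\log t)^{1/3}$ of the optimum. Let GS denote Gram–Schmidt orthonormalisation of the columns. The rule of Oja and Karhunen (1985) is

$$U_{t+1}=\mathrm{GS}\big((I+\beta_t\xi_t\xi_t^T)U_t\big). \tag{5}$$

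**THEOREM 3.3** *Let $U_1$ be uniformly distributed on the orthogonal group and let $\alpha_t=\beta_t=(t+2)^{-2/3}$. Then the cascade with forward algorithm (5) has $\varepsilon_t=\mathcal O(t^{-1/3})$.*

Computing the principal components exactly makes the network slower, and this is visible on a single problem.

**THEOREM 3.4** *Suppose that $U_t$ diagonalises $\sum_{s<t}\xi_s\xi_s^T$ for every $t$, with any choice of order and signs. Let $P_0$ be the uniform law on the unit sphere. For all learning rates there is a linear target $f$ for which $t^{1/4}e_t(P_0,f)$ is unbounded.*

## Appendix

We begin with the lemmas needed for Theorem 2.1, then derive the other lower bounds, and finish with the upper bounds. Constants $c,C>0$ may change from line to line. They depend on $n$ and $\mu$, and in the upper bounds also on the chosen parameters. Neither these constants nor the threshold in "for large $t$" depend on the problem, unless we say so.

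**LEMMA A.1** *Let $\Gamma_t=2\max_i (D_t)_{ii}^{-1}$. For large $t$ we have $|z_t|\le\Gamma_t$, $E\Gamma_t^4\le C$ and $\|Q_t\|_2\le C$.*

*Proof.* A diagonal entry $x\in(0,1]$ of $D_t$ is updated to $x'=(1-\alpha)x+\alpha Z$, where $0\le Z\le1$ and $E_tZ\ge\mu$. Since $(x')^{-4}$ is convex and nonincreasing in $Z$,

$$E_t(x')^{-4}\le(1-\alpha)^{-4}x^{-4}\big[1-\mu+\mu(1+\alpha/x)^{-4}\big].$$

For $x\le\mu/2$ the bracket is at most $1-8\alpha+C\alpha^2$. For $x>\mu/2$ it is at most one, and $x^{-4}\le C$. In both cases $E_t(x')^{-4}\le(1-\alpha)x^{-4}+C\alpha$ once $\alpha$ is small. At any fixed time $x\ge\prod_{s<t}(1-\alpha_s)>0$. As $\sum\alpha_t=\infty$, the moment bound follows.

The bound on $z_t$ holds when $\alpha_t\le1/2$. Finally, $\|Q_{t+1}\|_2\le(1-\beta_t)\|Q_t\|_2+C\beta_t$ for large $t$, and $Q_t$ is deterministically bounded at any fixed time. Since $\sum\beta_t=\infty$, the last assertion follows. $\square$

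Let $S$ be a traceless symmetric matrix of operator norm at most one, and let $0\le\delta\le1/2$. Consider the input law

$$dP=(1+\delta\,\xi^TS\xi)\,dP_0. \tag{6}$$

It has zero mean and $R=I/n+2\nu\delta S\succeq I/(2n)$, where $\nu=1/(n(n+2))$. For these laws we can take $\mu=1/(2n)$ in Lemma A.1.

We train $n$ output neurons whose targets are the coordinates of $\xi$, and call the result the *stacked network*. Then $Q_t$ is a square matrix, $W^*=I$, and the error is $e_t=\|Q_t-U_t\|_2$. This is at most the sum of the $n$ scalar errors.

Let $\hat q_i$ be the normalised columns of a matrix $Q$. Fix a smooth cutoff that equals one near the orthogonal group and is supported in a compact set of matrices with nonzero columns. A *test function* is this cutoff times a fixed smooth function of $\hat q_1,\dots,\hat q_n$. Near the orthogonal group it ignores the lengths of the columns. This removes the influence of errors in $D_t$.

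**LEMMA A.2** *Consider the stacked network under (6), and let $\Phi$ be a test function. For large $t$ we have $\|\Phi(Q_{t+1})-\Phi(Q_t)\|_2\le C\beta_t$ and*

$$E_t\Phi(Q_{t+1})-\Phi(Q_t)=\delta\beta_t\sum_{i\ne k}\big(U_t^T\nabla\Phi(U_t)\big)_{ik}(U_t^TSU_t)_{ik}\,w_{ik}+r_t, \tag{7}$$

*where $2\nu\le w_{ik}\le2\Gamma_t$ and $E|r_t|\le C(\beta_te_t+\beta_t^2)$.*

*Proof.* We drop the time index. Given the past, $\eta$ has density $1+\delta\eta^TU^TSU\eta$ with respect to $P_0$. Moreover $z_k$ is an odd function of $\eta_k$ alone, and $\eta_k^2\le\eta_kz_k\le\Gamma$.

Put $M=E_t[\eta z^T]$. For $i\ne k$ the product $\eta_iz_k$ is odd in both $\eta_i$ and $\eta_k$. Only the term of the density containing $\eta_i\eta_k$ contributes to its mean. Hence

$$M_{ik}=\delta(U^TSU)_{ik}w_{ik},\qquad w_{ik}=2\int\eta_i^2\,\eta_kz_k\,dP_0(\eta).$$

The bounds on $w_{ik}$ follow from $\int\eta_i^2\eta_k^2\,dP_0=\nu$.

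The increment of $Q$ has $L^2$ norm at most $C\beta$ by Lemma A.1. Its conditional mean is $\beta\,U(M-I)+\beta(U-Q)$. Since $\Phi$ has bounded first and second derivatives, the first assertion follows, and Taylor's formula gives

$$E_t\Phi(Q_{t+1})-\Phi(Q)=\beta\langle\nabla\Phi(U),U(M-I)\rangle+r,$$

with $E|r|\le C\beta E[(1+\Gamma)|Q-U|]+C\beta^2\le C(\beta e_t+\beta^2)$. The diagonal of $U^T\nabla\Phi(U)$ vanishes, because a small rescaling of a column of $U$ does not change $\Phi$. This gives (7). $\square$

*Proof of Theorem 2.1.* We combine Lemma A.2 with the two-point method of Le Cam (1973). Fix two noncommuting matrices $S_1,S_2$ as in (6), each with distinct eigenvalues. Put $\delta=\kappa/\sqrt a$, where $\kappa\le1/2$ is a constant to be chosen, and let $b=b(a)$. Write $E^j$ and $e_t^j$ for the expectation and the stacked error when $S=S_j$.

Suppose that

$$\sum_{t=a}^{b-1}\big(\beta_t(e_t^1+e_t^2)+\beta_t^2\big)\le\theta. \tag{8}$$

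We derive a contradiction for a suitable constant $\theta>0$ and all large $a$. Since $\sum_{t\ge a}\beta_t^2\to0$, this proves (2) with $c=\theta/(4n)$.

We use the following test functions, leaving the cutoff implicit:

$$\varphi_j(Q)=\sum_{i\ne k}(\hat q_i^TS_j\hat q_k)^2,\qquad \psi_j(Q)=\sum_{i<k}(\hat q_i^TS_j\hat q_k)(\hat q_i^T\hat q_k).$$

No orthogonal matrix diagonalises both $S_1$ and $S_2$. By compactness, $\varphi_1+\varphi_2\ge m$ on the orthogonal group for some constant $m>0$.

*Two times with small error.* Put $\tau_t=\sum_{s=a}^{t-1}\beta_s$. The times with $\tau_t\in[0,2)$ have total $\beta$-weight at least one, and so do those with $\tau_t\in[\sqrt a-2,\sqrt a)$. By (8) there are $a'$ in the first set and $b'$ in the second at which $e_t^1+e_t^2\le\theta$.

*The axes remain wrong under one of the laws.* We have $\delta\tau_b\le2\kappa$. Summing (7) and using (8), we get

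$$|E^j\varphi_l(Q_t)-E^j\varphi_l(Q_a)|\le C(\kappa+\theta),\qquad a\le t\le b,\quad j,l\in\{1,2\}. \tag{9}$$

At time $a'$ we have $E^1(\varphi_1+\varphi_2)(Q_{a'})\ge m-C\theta$. By (9) the same holds at time $a$, up to $C(\kappa+\theta)$.

Under either law, the first $a$ inputs have $\chi^2$-divergence at most $(1+\delta^2)^a-1\le2\kappa^2$ from $P_0^{\otimes a}$. The two laws of $Q_a$ are therefore within $2\kappa$ in total variation. So we may replace $E^1\varphi_2(Q_a)$ by $E^2\varphi_2(Q_a)$ at a cost of $C\kappa$. Applying (9) once more gives

$$E^1\varphi_1(Q_t)+E^2\varphi_2(Q_t)\ge m-C(\kappa+\theta)\ge m/2,\qquad a\le t\le b, \tag{10}$$

where we have now fixed $\kappa$ small enough and required $\theta\le\kappa$.

*Wrong axes drive $Q_t$ away from orthogonality.* The function $\psi_j$ vanishes on the orthogonal group. At $Q=U(I+Y)$ and for $i\neq k$ we have $\hat q_i^T\hat q_k=Y_{ik}+Y_{ki}+\mathcal O(|Y|^2)$. Thus $U^T\nabla\psi_j(U)$ and $U^TS_jU$ agree off the diagonal. Under the $j$th law, the main term of (7) for $\Phi=\psi_j$ is consequently at least $2\nu\delta\beta_t\varphi_j(U_t)$.

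Now sum (7) over $a'\le t<b'$ and $j=1,2$. Using $E^j\varphi_j(U_t)\ge E^j\varphi_j(Q_t)-Ce_t^j$, together with (8) and (10), we obtain

$$C\theta\ge\sum_{j}E^j[\psi_j(Q_{b'})-\psi_j(Q_{a'})]\ge\nu m\delta(\sqrt a-4)-C\theta.$$

For $a\ge64$ the first term on the right is at least $\nu m\kappa/2$. This is impossible for small $\theta$. $\square$

The next lemma limits the learning rate of an accurate network.

**LEMMA A.3** *Let $p_0$ be as in Theorem 2.3 and put $v_t=e_t(p_0)^2$. Then*

$$\sum_{t=T}^{2T-1}\beta_t^2\le C\Big(v_{2T}+\sum_{t=T}^{2T-1}v_t^2\Big). \tag{11}$$

*If $\beta_t$ is nonincreasing, then also $\beta_t\le Cv_t$ for large $t$.*

*Proof.* Here $W^*=0$, so $v_t=E|Q_t|^2$. The vector $z_t$ is an odd function of $\xi_t$, and $|z_t|\ge|\xi_t|$. Hence $E_tz_t=0$ and

$$v_{t+1}\ge(1-\beta_t)^2v_t+\mu\beta_t^2. \tag{12}$$

As $2\beta_tv_t\le\mu\beta_t^2/2+2v_t^2/\mu$, we get $\mu\beta_t^2/2\le v_{t+1}-v_t+2v_t^2/\mu$. Summation gives (11).

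In the monotone case, $\beta_s^2\ge\frac12\beta_t(1-(1-\beta_s)^2)$ for $s<t$. Iterating (12) and telescoping yields $v_t\ge\frac12\mu\beta_t\big(1-\prod_{s<t}(1-\beta_s)^2\big)$. The product tends to zero. $\square$

*Proof of Theorem 2.2, Part 1.* Suppose that the upper limit in either version is less than $K$. For large $T$ and every problem,

$$\sum_{t=T}^{2T-1}e_t(p)^2\le\frac{CK^2T^{1/3}}{(\log T)^{2/3}},\qquad \sum_{t=T}^{2T-1}\beta_t^2\le\frac{CK^4}{T^{1/3}(\log T)^{4/3}}. \tag{13}$$

The first inequality follows directly from the assumption. In the version with $\varepsilon_t$, the second follows from (11). In the time-averaged version, we sum $\beta_T\le\beta_t\le Cv_t$ over $T/2\le t\le T$ to get $\beta_T\le CK^2(T\log T)^{-2/3}$, which again implies it.

Split the sum (2) into blocks $[T,2T)$ with $T=2^ka$. By (13) and Cauchy–Schwarz, each block contributes at most $CK^3/\log a$. The blocks with $T<a^2$ therefore contribute at most $CK^3$ in total.

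The remaining times have total $\beta$-weight at most $2\sqrt a$. In the version with $\varepsilon_t$ they contribute $\mathcal O(a^{1/2}a^{-2/3})=o(1)$. In the time-averaged version, the sum of $\beta_t^2$ over the part of $[T,2T)$ below $b(a)$ is $\mathcal O(T^{-2/3}a^{1/2})$. That block then contributes $\mathcal O(a^{1/4}T^{-1/6})$, and the total over $T\ge a^2$ is $\mathcal O(a^{-1/12})$.

Theorem 2.1 now gives $c\le CK^3$ in both versions. $\square$

*Proof of Theorem 2.3, Parts 1 and 2.* If $e_t(p_0)=\mathcal O(t^{-q})$ with $q\le1/2$, then (11) and Cauchy–Schwarz give $\sum_{t=T}^{2T-1}\beta_t\le C_0T^{1-2q}$, where $C_0$ depends on the cascade and on $p_0$.

In Part 1 these block sums are bounded under either hypothesis. The bound $\varepsilon_t=\mathcal O((\log t)^{-1-x})$ would then imply $\sum\beta_t\varepsilon_t<\infty$, contrary to Theorem 2.1.

In Part 2, suppose that $\varepsilon_t=o(t^{2q-1}/\log t)$. Each dyadic block contributes $o(1/\log a)$ to (2), and $\mathcal O(\log a)$ blocks start before $a^{1/(1-2q)}$. At later times $\varepsilon_t\le1/a$, so these times contribute at most $2/\sqrt a$. The whole sum tends to zero, which contradicts (2). $\square$

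*Proof of Theorem 3.4.* Suppose that the stacked network under $P_0$ has $e_t\le Kt^{-1/4}$. Fix $M>0$ and put $w=\lceil M\sqrt T\rceil$. The interval $[T,2T)$ contains $\lfloor T/w\rfloor$ disjoint windows of length $w$. Since $\sum_{t\ge T}\beta_t^2\to0$, one of them, say $[s,s+w)$, has $\sum\beta_t^2=o(T^{-1/2})$. On this window $\sum\beta_te_t=o(T^{-1/4})$ by Cauchy–Schwarz.

Apply Lemma A.2 with $\delta=0$ to the coordinates of the $\hat q_i$. Splitting their increments into conditional means and martingale differences gives

$$E|U_{s+w}-U_s|\le C\Big(e_s+e_{s+w}+\sum\beta_te_t+\big(\sum\beta_t^2\big)^{1/2}\Big)\le(CK+o(1))T^{-1/4}. \tag{14}$$

On the other hand, $U_t$ diagonalises $Y_t=\sum_{j<t}(\xi_j\xi_j^T-I/n)$, and $E|Y_t|\le\sqrt t$. Let $u_1,u_2$ be the first two columns of $U_s$. Then

$$N=u_1^TY_{s+w}u_2=\sum_{j=s}^{s+w-1}(u_1^T\xi_j)(u_2^T\xi_j)$$

is a sum of $w$ independent centred variables with a fixed nondegenerate law. The central limit theorem gives $E|N|^{1/2}\ge cw^{1/4}$. Since $U_{s+w}$ diagonalises $Y_{s+w}$, we also have $|N|\le2|U_{s+w}-U_s|\,|Y_{s+w}|$. By Cauchy–Schwarz,

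$$E|U_{s+w}-U_s|\ge c\sqrt{w/T}\ge c\sqrt M\,T^{-1/4}.$$

For large $M$ this contradicts (14). Hence $t^{1/4}e_t$ is unbounded for one of the coordinate targets. $\square$

We turn to the upper bounds.

*Proof of Proposition 3.1.* Suppose $a_{t+1}\le(1-\beta_t)a_t+\beta_tr_t$, where $r_t>0$ and $r_{t+1}/r_t=1+\mathcal O(1/t)$. Since $t\beta_t\to\infty$, we have $r_{t+1}\ge(1-\beta_t/2)r_t$ for large $t$. Induction then gives $a_t=\mathcal O(r_t)$.

Apply this with $r_t=\beta_t$ and with $r_t=\rho_t$. The weights $w_{t,s}=\beta_s\prod_{s<j<t}(1-\beta_j)$ then satisfy $\sum_sw_{t,s}^2=\mathcal O(\beta_t)$ and $\sum_sw_{t,s}\rho_s=\mathcal O(\rho_t)$. Consequently,

$$X_{t+1}=(1-\beta_t)X_t+\beta_t(y_t+\zeta_t)\quad\text{implies}\quad\|X_t\|_2=\mathcal O(\rho_t), \tag{15}$$

provided that $X_1$ is bounded, $\|y_t\|_2=\mathcal O(\rho_t)$, and the $\zeta_t$ are martingale differences bounded in $L^2$.

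By (4) and (15), $\|D_t-\Lambda\|_2=\mathcal O(\rho_t)$. Each squared coordinate of $\eta_s$ has conditional mean at least $\mu$, so Azuma's inequality gives $\Pr((D_t)_{ii}<\mu/2)\le e^{-c/\beta_t}$. On this event we use Lemma A.1 and Cauchy–Schwarz. Outside it, inversion is Lipschitz. Thus $\|D_t^{-1}-\Lambda^{-1}\|_2=\mathcal O(\rho_t)$.

Now let $X_t=Q_t-W^*U_t$, so that $e_t(p)=\|X_t\|_2$. With $f_t=f(\xi_t)$,

$$X_{t+1}=(1-\beta_t)X_t+\beta_t(f_tz_t^T-W^*U_t)-W^*(U_{t+1}-U_t).$$

Since $E_t[f_t\eta_t^T]=W^*RU_t$, we can write

$$f_tz_t^T-W^*U_t=f_t\eta_t^T(D_{t+1}^{-1}-\Lambda^{-1})+W^*(RU_t-U_t\Lambda)\Lambda^{-1}+(f_t\eta_t^T-E_t[f_t\eta_t^T])\Lambda^{-1}.$$

As $|W^*|\le1/\mu$, the first two terms are $\mathcal O(\rho_t)$ in $L^2$. The third is a bounded martingale difference. By (4), $(U_{t+1}-U_t)/\beta_t$ splits in the same way. Hence (15) applies. $\square$

The next lemma shows that the intermediate axes of Algorithm 1 decorrelate almost as well as the end points. The use of sign changes to keep eigenvalues away from $-1$ is known from work on the Cayley transform (Kahan, 2006).

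**LEMMA A.4** *Put $\Delta_k=|RV_k-V_k\Lambda|$. The matrix $L_k$ is well defined and skew-symmetric, $|L_k|\le\pi\sqrt n$, and*

$$|RU_t-U_t\Lambda|\le C(\Delta_{k-1}+\Delta_k),\qquad t_k\le t\le t_{k+1}.$$

*If the eigenvalues of $R$ are distinct, then $|L_k|\le C_p(\Delta_{k-1}+\Delta_k)$, where $C_p$ depends on the problem.*

*Proof.* Let $G=V_{k-1}^TV_k$. For diagonal $J$, the determinant $\det(I+GJ)$ is affine in each entry of $J$. Its average over all sign matrices is therefore one, and Step 2 ensures $\det(I+G)\ge1$. Each eigenvalue $e^{i\vartheta}$ of $G$ then satisfies $|1+e^{i\vartheta}|\ge2^{1-n}$, so $|\vartheta|\le\pi-c$. This proves the first assertions about $L_k$.

Next,

$$\Lambda G-G\Lambda=(V_{k-1}\Lambda-RV_{k-1})^TV_k+V_{k-1}^T(RV_k-V_k\Lambda)$$

has norm at most $\Delta=\Delta_{k-1}+\Delta_k$. For $0\le s\le1$ and $|\vartheta|,|\vartheta'|\le\pi-c$,

$$|e^{is\vartheta}-e^{is\vartheta'}|\le|\vartheta-\vartheta'|\le C|e^{i\vartheta}-e^{i\vartheta'}|.$$

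Comparing entries in a unitary eigenbasis of $G$, we find $|\Lambda e^{sL_k}-e^{sL_k}\Lambda|\le C\Delta$. Thus $|RU_t-U_t\Lambda|\le\Delta_{k-1}+C\Delta$.

If the eigenvalues are distinct, the commutator bound makes the off-diagonal entries of $G$ at most $C_p\Delta$ in size. So $G$ is within $C_p\Delta$ of a sign matrix. For small $\Delta$, the inequality $\det(I+G)\ge1$ forces this sign matrix to be $I$, and then $|L_k|\le\frac\pi2|G-I|\le C_p\Delta$. For other values of $\Delta$ we use $|L_k|\le\pi\sqrt n$. $\square$

*Proof of Theorem 3.2.* The Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance (Hoffman and Wielandt, 1953). Hence $\Delta_k\le2|R_k-R|$ for $k\ge1$, and $\|\Delta_k\|_2\le Ct_k^{-1/2}$ for all $k\ge0$. Since $t_{k+1}\le Ct_{k-1}^{r^2}$ and $\gamma r^2<1$, Lemma A.4 gives

$$\|U_t^TRU_t-\Lambda\|_2\le Ct^{-1/(2r^2)}\le C\sqrt{\beta_t}.$$

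The denominator of $s_t$ is at least $\log r$. Therefore $|U_{t+1}-U_t|\le C|L_k|/(t\log t)$ for $t_k\le t<t_{k+1}$. Proposition 3.1 applies uniformly with $\rho_t=\sqrt{\beta_t}+1/(\beta_t(t+2)\log(t+2))$.

For distinct eigenvalues, $\|L_k\|_2\le C_pt_{k-1}^{-1/2}$, so (4) holds with $\rho_t=\sqrt{\beta_t}$. Moreover $\sum_kE|L_k|<\infty$. Hence $U_t$ converges almost surely, and its limit diagonalises $R$. $\square$

For Theorem 3.3 we need a mean square bound for all the axes of (5), with no gap and no logarithmic loss. We view the rule as a random matrix product applied to an independent starting point, as in Jain et al. (2016). For another use of multilinear algebra in its analysis, see Pham et al. (2026).

**LEMMA A.5** *Under the assumptions of Theorem 3.3, $\|U_t^TRU_t-\Lambda\|_2\le Ct^{-1/3}$.*

*Proof.* Fix $1\le k<n$ and let $\omega_t=u_1\wedge\dots\wedge u_k$, where the $u_i$ are the columns of $U_t$. A matrix $B$ acts on the $k$th exterior power by

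$$B^{(k)}(v_1\wedge\dots\wedge v_k)=\sum_iv_1\wedge\dots\wedge Bv_i\wedge\dots\wedge v_k.$$

Put $A_t=(\xi_t\xi_t^T)^{(k)}$, so that $0\preceq A_t\preceq I$. Because $\xi_t\xi_t^T$ has rank at most one, $\omega_{t+1}$ is the normalisation of $(I+\beta_tA_t)\omega_t$.

Let $\ell$ be the sum of the $k$ largest eigenvalues of $R$, and put $H=\ell I-R^{(k)}$. Then $0\preceq H\preceq I$ and $H$ has a nontrivial kernel. With $h_t=\langle\omega_t,H\omega_t\rangle$ we have

$$h_t=\ell-\sum_{i\le k}u_i^TRu_i,\qquad |H\omega_t|^2=h_t^2+\sum_{i\le k<j}(u_j^TRu_i)^2.$$

As $k$ varies, these quantities control every entry of $U_t^TRU_t-\Lambda$. It therefore suffices to prove $E|H\omega_t|^2\le Ct^{-2/3}$ for large $t$.

Let $0\preceq N\preceq I$ commute with $H$, and put $x_j=\langle\omega_j,N\omega_j\rangle$. Expansion in $\beta_j$ gives

$$x_{j+1}=x_j+2\beta_j\big(x_jh_j-\langle\omega_j,NH\omega_j\rangle\big)+\beta_j\zeta_j+\mathcal O(\beta_j^2), \tag{16}$$

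where $E_j\zeta_j=0$ and $|\zeta_j|\le C\sqrt{x_j}$. Similarly, for $\Pi_{t,s}=(I+\beta_{t-1}A_{t-1})\cdots(I+\beta_sA_s)$,

$$\log|\Pi_{t,s}\omega_s|=\sum_{j=s}^{t-1}\beta_j(\ell-h_j+\zeta_j')+\mathcal O(1), \tag{17}$$

where the $\zeta'_j$ are bounded martingale differences. Both formulas hold for trajectories started from any unit vector.

*Step 1: the sum $Z=\sum_{j<t}\beta_jh_j$ satisfies $\Pr(Z>y)\le Ce^{-cy}$.* It is enough to show that $Z\le Cy$ outside an event of probability $Ce^{-cy}$, for large $y$. Put $s=\lceil y^3\rceil$. Then $\sum_{j<s}\beta_j\le Cy$ and $\sum_{j\ge s}\beta_j^2\le C/y$. The case $t\le s$ is immediate.

For $t>s$, start an auxiliary trajectory at time $s$ from a unit vector $v\in\ker H$, and take $N=vv^T$. By the maximal form of Azuma's inequality, the martingale sums in (16) and (17) stay within $1/4$, except with probability $Ce^{-cy}$. The remainders in (16) add up to at most $1/4$, and the drift $2\beta_jx_jh_j$ is nonnegative. Along the auxiliary trajectory we thus have $x_j\ge1/2$. Since $x_t\le1$, we also have $\sum_{s\le j<t}\beta_jh_j\le1/2$ there.

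All singular values of $\Pi_{s,1}$ are at least one. Hence (17) gives

$$\log\|\Pi_{t,1}\|_{\rm op}\ge\log\|\Pi_{t,s}\|_{\rm op}\ge\ell\sum_{j<t}\beta_j-Cy.$$

Let $w$ be a top right singular vector of $\Pi_{t,1}$. It is independent of $\omega_1$, which is distributed as the normalisation of $g_1\wedge\dots\wedge g_k$ for independent standard Gaussian vectors $g_i$. Given $w$, the polynomial $\langle w,g_1\wedge\dots\wedge g_k\rangle$ has degree $k$ and second moment $k!$. By Carbery and Wright (2001), every nonzero polynomial $F$ of degree $k$ in Gaussian variables satisfies $\Pr(|F|\le u\|F\|_2)\le Cku^{1/k}$. Also $|g_1\wedge\dots\wedge g_k|\le e^{y/2}$ except with probability $Ce^{-y}$.

It follows that $|\Pi_{t,1}\omega_1|\ge e^{-y}\|\Pi_{t,1}\|_{\rm op}$ except with probability $Ce^{-cy}$. Now apply (17) to the true trajectory with $s=1$. Its martingale sum exceeds $y$ with probability at most $e^{-cy^2}$. Outside these events $Z\le Cy$.

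*Step 2: $Eh_t^2\le C\rho^2$, where $\rho=t^{-1/3}$.* For $N=H$ the drift in (16) is nonpositive. For $t/2\le j<t$, the variables $Y_j=h_j+\rho$ therefore satisfy

$$E_jY_{j+1}\le Y_j+C\beta_j^2,\qquad |Y_{j+1}-Y_j|\le C\beta_j\sqrt{Y_j}\le CY_j.$$

Hence

$$E_jY_{j+1}^4\le Y_j^4+C\beta_j^2Y_j^3\le(1+C/t)Y_j^4. \tag{18}$$

Let $B=\sum_{t/2\le j<t}\beta_j\ge c/\rho$. For $i\ge1$ let $\mathcal A_i$ be the event that $h_j\le i/B$ for some $j\in[t/2,t)$. Applying (18) from the first such time gives $E[h_t^4\mathbf 1_{\mathcal A_i}]\le Ci^4\rho^4$. The event $\{Z\le i\}$ is contained in $\mathcal A_i$. By Cauchy–Schwarz and Step 1,

$$Eh_t^2\le\sum_{i\ge1}E[h_t^4\mathbf 1_{\mathcal A_i}]^{1/2}\Pr(Z\ge i-1)^{1/2}\le C\rho^2.$$

*Step 3: conclusion.* Take $N=vv^T$, where $v$ is a unit eigenvector of $H$ with eigenvalue $d\in(0,1]$. For $0\le x\le1$ we have $2(h-d)x\le-dx+h^2/d$. By (16) and Step 2, for $t/2\le j<t$,

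$$Ex_{j+1}\le(1-d\beta_j)Ex_j+C\beta_j\rho^2/d.$$

Therefore $d^2Ex_t\le d^2e^{-dB}+C\rho^2\le C\rho^2$. Summing over an orthonormal eigenbasis of $H$ gives $E|H\omega_t|^2\le C\rho^2$. $\square$

*Proof of Theorem 3.3.* Let $\Omega(B)$ be the skew-symmetric matrix that agrees with $B$ below the diagonal. Differentiating the Gram–Schmidt map at the identity gives

$$U_{t+1}=U_t\,\mathrm{GS}(I+\beta_t\eta_t\eta_t^T)=U_t+\beta_tU_t\Omega(\eta_t\eta_t^T)+\mathcal O(\beta_t^2).$$

Thus $|U_{t+1}-U_t|\le C\beta_t$. Since $\Omega$ is linear and $\Omega(\Lambda)=0$,

$$|E_t[U_{t+1}-U_t]|\le C\beta_t|U_t^TRU_t-\Lambda|+C\beta_t^2.$$

By Lemma A.5, condition (4) holds uniformly with $\rho_t=\sqrt{\beta_t}$. Proposition 3.1 completes the proof. $\square$
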